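\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The laws of smooth Wiener functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

Bouleau's direct formula shows that a real random variable $X$, regular for a local Dirichlet form and such that $\Gamma[X]>0$, has a lower semicontinuous density. We determine which laws occur on the Wiener space. The laws of the elements of $\DD^\infty$ are characterised by an inequality between the mass of an interval and the density at its two ends. Such a law can be obtained with $\Gamma[X]>0$ if and only if it has a lower semicontinuous density. For every law and every $k\ge2$ we also compute the supremum of the exponents $p$ for which the law is realised in $\DD^{k,p}$.

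\medskip
\noindent{\bf R\'esum\'e}

Nous caract\'erisons les lois des fonctionnelles de Wiener r\'eelles de classe $\DD^\infty$ par une in\'egalit\'e entre la masse d'un intervalle et la densit\'e \`a ses extr\'emit\'es. Une telle loi s'obtient avec $\Gamma[X]>0$ si et seulement si elle a une densit\'e semi-continue inf\'erieurement, ce qui fournit une r\'eciproque \`a un th\'eor\`eme de Bouleau. Pour tout $k\ge2$ nous calculons l'exposant critique $p$ de r\'ealisation d'une loi dans $\DD^{k,p}$.

\section{Introduction}

Dirichlet forms are mostly used to pass from a random variable to properties of its law. One result of this kind has an unusual conclusion. In an error structure $(\Omega,\mathcal A,\PP,\DD,\Gamma)$ with generator $A$, if $X\in\mathcal DA$, $\Gamma[X]\in\DD$ and $\Gamma[X]>0$ a.s., then $X$ has a lower semicontinuous (l.s.c.) density (Bouleau [2], theorem 3.1 a), with details in [3]). No integrability of $1/\Gamma[X]$ is required. We ask for the converse: exactly which densities arise in this way?

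We work on the Wiener space with the Ornstein-Uhlenbeck structure (cf [4], [12]). Thus $Z_0,Z_1,\dots$ are independent reduced Gaussian coordinates, with distribution function $\Phi$, and $\Gamma[X]=\sum_n(\partial_nX)^2$. The Sobolev spaces are denoted $\DD^{k,p}$, so that $\mathcal DA=\DD^{2,2}$, and $\DD^\infty$ is their intersection. Throughout,
$$k\ge2\ \mbox{ is an integer},\qquad 1<p<\infty,\qquad \kappa=k-1/p>1 .$$

Let $\mu$ be any probability measure on $\RR$. For every $x$ put
$$f(x)=\liminf_{\delta\downarrow0}\frac{\mu([x-\delta,x+\delta])}{2\delta}\in[0,\infty].$$
Then $f\,dx$ is the absolutely continuous part of $\mu$, and $f=\infty$ at the atoms. For $I=[a,b]$ with $a<b$, put
$$v(I)=\mu(I)(1-\mu(I)),\qquad \phi(I)=f(a)+f(b).$$
The answer (theorem 5.2) is that $\mu$ is the law of some $X\in\DD^\infty$ if and only if, for every $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$ such that
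\begin{equation}\label{main}
v(I)^{1+\varepsilon}\le C_\varepsilon\,(1\wedge|I|)^{1-\varepsilon}\,\phi(I)\qquad\mbox{for all }I,
\end{equation}
and that $\Gamma[X]>0$ can be achieved as well if and only if $\mu$ has an l.s.c. density.

At a finite order the relevant quantity is
\begin{equation}\label{V}
V_{k,p}(\mu)=\sup\sum_I v(I)\left(\frac{v(I)}{|I|^{1-1/\kappa}\,\phi(I)}\right)^{\kappa p},
\end{equation}
the supremum being over finite families of disjoint compact intervals, with $0/0=0$. We call $(k,p)$ \emph{admissible} for $\mu$ if $V_{k,p}(\mu)$ and $\int|x|^pd\mu$ are finite. Admissibility is necessary for $\mu$ to be realised in $\DD^{k,p}$ (theorem 2.2), and sufficient for it to be realised in all the $\DD^{k,q}$, $q<p$ (theorem 5.1). Here are three consequences.

\medskip
\noindent Example 1. Rough densities.

Condition (\ref{main}) is preserved when $\mu$ is replaced by a probability lying between two positive multiples of $\mu$. So every Borel density comparable to the Gaussian one is the density of an element of $\DD^\infty$. Let $F$ be a Cantor set of positive measure. The density proportional to $(2-\one_F)e^{-x^2/2}$ is l.s.c. It therefore occurs in Bouleau's theorem with $X\in\DD^\infty$, although each of its versions is discontinuous on a set of positive measure. The density proportional to $(2+\one_F)e^{-x^2/2}$ has no l.s.c. version. It is the density of some $X\in\DD^\infty$, but every such $X$ has $\PP(\Gamma[X]=0)>0$.

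\medskip
\noindent Example 2. Atoms.

Lower semicontinuity is not the only constraint. For $X\in\mathcal DA$ we shall get $v(I)^4\le C\|X\|_{2,2}^2\,|I|\,\phi(I)^3$, so a concentration of mass forces the density to be large nearby. Let
$$\mu=\tfrac12\delta_0+\tfrac\gamma2x^{\gamma-1}\one_{(0,1)}dx,\qquad0<\gamma\le1 .$$
The ratio in parentheses in (\ref{V}) is at most $1$ if $0<a<1$. It is at most $Cb^{1/\kappa-\gamma}$ if $a<0<b<1$, and has exactly this order when $a=-b\to0$. It vanishes in the other cases. Hence $(k,p)$ is admissible if and only if $\gamma\kappa\le1$.

\medskip
\noindent Example 3. Singular parts.

Every singular probability $\nu$ on $[0,1]$ is, up to a factor, the singular part of the law of an element of $\DD^\infty$. Indeed let $\psi(x)=|x|^{-1}\log^{-2}(e^4/|x|)$ and take $\mu$ proportional to $\nu+\one_{[0,1]}(\psi*\nu)\,dx$. For $a,y\in[0,1]$ and $h\le1$, separating the cases $|a-y|\le2h$ and $|a-y|>2h$ gives
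$$\one_{\{|a-y|\le h\}}+\int_{a-h}^{a+h}\psi(x-y)\,dx\le C\,\frac{\psi(a-y)}{\psi(h)} .$$
Since $\psi*\nu$ is l.s.c., this yields $\mu([a-h,a+h])\le Cf(a)/\psi(h)$. An interval with $v(I)>0$ has an end in $[0,1]$, so (\ref{main}) holds.

\section{Constraints on the law}

The idea is that a smooth path which stays long in a narrow interval must have entered it slowly, and a slow crossing contributes much to the density. Let $\mathbb T=\RR/2\pi\mathbb Z$. In this section $C$ depends only on $k$ and $p$. Note that $\kappa p=kp-1$ and $W^{k,p}(\mathbb T)\subset\mathcal C^1(\mathbb T)$.

\medskip
\noindent{\bf Lemma 2.1} {\it Let $g\in W^{k,p}(\mathbb T)$ take some value outside $(a,b)$. Put $O=\{a<g<b\}$, $h=(b-a)\wedge\osc g$ and $s(x)=\sum_{t:\,g(t)=x}|g'(t)|^{-1}$. If $s(a)+s(b)<\infty$, then}
$$|O|^{kp}\le C\,(s(a)+s(b))^{\kappa p}\;h^{\kappa p-p}\int_O\big(h^p+|g^{(k)}|^p\big)\,dt .$$

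\noindent{\it Proof.} Let $J=(t_0,t_0+|J|)$ be a component of $O$ and $e=\int_J|g^{(k)}|^p$. Then $g(t_0)\in\{a,b\}$ and $h>0$. For $0<\ell\le|J|$, the Taylor polynomial of degree $k-1$ of $g-g(t_0)$ at $t_0$ is bounded on $[t_0,t_0+\ell]$ by $h+\ell^\kappa e^{1/p}$. By equivalence of norms on polynomials of bounded degree,
$$|g'(t_0)|\le C(h+\ell^\kappa e^{1/p})/\ell .$$
Define $\ell$ by $\ell^{-\kappa p}=|J|^{-\kappa p}+eh^{-p}$. Then $\ell\le|J|$ and $\ell^\kappa e^{1/p}\le h$, so $|g'(t_0)|\le Ch/\ell$. As $|J|\le2\pi$, this gives
$$|J|^{kp}\le C\,|g'(t_0)|^{-\kappa p}\,h^{\kappa p-p}\,(h^p|J|+e).$$
Distinct components have distinct left ends. Take $kp$-th roots, sum over $J$ and apply H\"older's inequality. \hfill$\square$

\medskip
\noindent{\bf Theorem 2.2} {\it Let $X\in\DD^{k,p}$ have law $\mu$.

a) $V_{k,p}(\mu)\le C\|X\|_{k,p}^p$. In particular $(k,p)$ is admissible.

b) If $0<\mu(\{x\})<1$, then $(b-a)^{1-1/\kappa}(f(a)+f(b))\to\infty$ as $a\uparrow x$ and $b\downarrow x$.}

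\medskip
\noindent{\it Proof.} Let $Z'$ be an independent copy of $Z=(Z_n)$ and put $g(t)=X(Z\cos t+Z'\sin t)$. This process is stationary with marginal $\mu$, and $g(t)$ is independent of $g(t+\pi/2)$. We first show that it has a version with
\begin{equation}\label{rot}
\EE\|g\|^p_{W^{k,p}(\mathbb T)}\le C\|X\|_{k,p}^p .
\end{equation}
Write $W'_l$ for the $l$-fold Wiener integral with respect to $Z'$. If $X$ is a polynomial of the $n$-th chaos, on which $A=-n/2$, the generating function of the Hermite polynomials gives
$$g(t)=\sum_{l\le n}\frac{\sin^lt\,\cos^{n-l}t}{l!}\,W'_l(D^lX).$$
Since $\log\cos t=O(t^2)$, the $r$-th derivative at $0$ of $\sin^lt\cos^{n-l}t$ vanishes for $l>r$, and is otherwise a polynomial in $n$ of degree at most $(r-l)/2$. So for every polynomial $X$,
$$g^{(r)}(0)=\sum_{l\le r}W'_l\big(D^lP_{r,l}(A)X\big),\qquad\deg P_{r,l}\le(r-l)/2 .$$
All $L^p$ norms are equivalent on a fixed chaos, and $A$ is continuous from $\DD^{m+2,p}$ to $\DD^{m,p}$ by Meyer's inequalities (cf [12], \S1.4 and \S1.5). Using the first fact conditionally on $Z$, we get $\|g^{(r)}(0)\|_p\le C\|X\|_{r,p}$. Stationarity and density of the polynomials give (\ref{rot}).

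For a $\mathcal C^1$ path, $s(x)\le\liminf_{\delta\downarrow0}(2\delta)^{-1}|\{t:|g(t)-x|\le\delta\}|$. By Fatou's lemma, $\EE s(x)\le2\pi f(x)$ for every $x$. Let $I=[a,b]$ satisfy $\phi(I)<\infty$, so that $a$ and $b$ are not atoms. Then
$$\EE\big[|O|\,\one_{\{O\ne\mathbb T\}}\big]\ge\int_{\mathbb T}\PP(t\in O,\ t+\pi/2\notin O)\,dt=2\pi v(I).$$
The lemma and H\"older's inequality give, with $h=|I|\wedge\osc g$,
\begin{equation}\label{loc}
v(I)^{kp}\le C\,\phi(I)^{\kappa p}\;\EE\Big[h^{\kappa p-p}\int_O\big(h^p+|g^{(k)}|^p\big)dt\Big].
\end{equation}
Hence the term of (\ref{V}) attached to $I$ is at most $C\,\EE\int_O(h^p+|g^{(k)}|^p)dt$. Disjoint intervals give disjoint sets $O$, so a) follows from $h\le\osc g$ and (\ref{rot}). In the situation of b) this bound tends to $C\,\EE\int_{\{g=x\}}|g^{(k)}|^pdt=0$, while $v(I)$ has a positive limit. \hfill$\square$

\medskip
The same process shows that Bouleau's conclusion holds for every $X\in\DD^{2,p}$ with $\Gamma[X]>0$ a.s. In that case $g'(0)=W_1'(DX)\ne0$ a.s. By change of variables $\mu$ has the density
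\begin{equation}\label{lsc}
x\mapsto\frac1{2\pi}\,\EE\sum_{t:\ g(t)=x,\ g'(t)\ne0}|g'(t)|^{-1},
\end{equation}
which is l.s.c. by the inverse function theorem and Fatou's lemma.

\section{Chains of intervals}

We turn to the converse. In sections 3 and 4, $\mu$ is not a Dirac mass and has at least one admissible pair. We shall join a fixed interval to $\mu$-almost every point by a chain of intervals, in such a way that the mass passing over a point $x$ is controlled by $f(x)$.

\medskip
\noindent{\bf Lemma 3.1} {\it There is a compact interval of positive length on which $f\ge c>0$.}

\medskip
\noindent{\it Proof.} Take a compact interval $J$ of positive length leaving positive mass on each side. For $t$ large, $v([a,b])$ is bounded below for $a\in J$ and $b\ge t$. Using (\ref{V}) with one interval, $f(a)+f(b)\ge c_1(b-a)^{1/\kappa-1}$. Choose $b\in[t,2t]$ with $f(b)\le1/t$. Then $f\ge c_1(3t)^{1/\kappa-1}-1/t$ on $J$, and this is positive for $t$ large. \hfill$\square$

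\medskip
After an affine change of variable we assume $f\ge c$ on $[0,1]$. We fix $j_0\ge1$ with $2^{-j_0}\le c$, and $j$ always denotes an integer $\ge j_0$. We also fix a \emph{list} $(k_n,p_n)_{n\ge1}$ of admissible pairs such that, whenever $(k,p)$ is admissible and $q<p$, some $n$ has $k_n=k$ and $p_n>q$. Constants may now depend on $\mu$, on the list and on the exponents in use, but never on $i$, $j$ or the points and intervals considered.

With $V_n=1+V_{k_n,p_n}(\mu)$ and $\kappa_n=k_n-1/p_n$, put
$$\sigma_j(h)=h+\inf_{n\ge1}\,h^{1-1/\kappa_n}\,(2^{n+j}V_n)^{1/(\kappa_np_n)},\qquad h>0 .$$
The function $\sigma_j$ increases and $\sigma_j(h)/h$ does not. For each pair $(k,p)$ of the list,
\begin{equation}\label{sigma}
1\le\sigma_j(h)/h\le1+C\,(2^{j/p}/h)^{1/\kappa}.
\end{equation}
Call $I$ \emph{$j$-bad} if $v(I)>\sigma_j(|I|)\phi(I)$. In that case there is an $n$ for which the term of $V_{k_n,p_n}$ attached to $I$ exceeds $2^{n+j}V_nv(I)$. Grouping the intervals according to $n$, we get
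\begin{equation}\label{bad}
\sum v(I)\le2^{-j}\qquad\mbox{for every family of disjoint $j$-bad intervals.}
\end{equation}
Dyadic intervals are taken closed.

\medskip
\noindent{\bf Proposition 3.2} {\it There are disjoint Borel sets $E_j$ whose union carries $\mu$, integers $r_j\ge1$ and, for $y\in E_j$ and $i\ge0$, compact intervals $I_i(y)\subset S_i(y)$, measurable in $y$, with the following properties. Put
$$h_{j,i}=2^i\quad(i\le r_j),\qquad h_{j,i}=2^{2r_j-3-i}\quad(i>r_j).$$

a) $\mu(E_j)\le C2^{-j}$, and $2^{r_j}\le C2^{j/p}$ for each pair $(k,p)$ of the list.

b) $h_{j,i}/2\le|I_i(y)|\le|S_i(y)|\le2h_{j,i}$. For $i\le r_j$, the intervals $I_i(y)=S_i(y)$ do not depend on $y\in E_j$ and increase from $I_0=[0,1]$. For $i>r_j$, $I_i(y)$ is dyadic of length $h_{j,i}$. For $i\ge r_j$, $S_i(y)$ contains $y$.

c) For Lebesgue-almost every $x$,}
$$\mu\{y\in E_j:\ x\in S_i(y)\}\le C\,\sigma_j(h_{j,i})\,f(x).$$

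\noindent{\it Proof. Step 1: the growing intervals.} Fix $j$. For an integer $r\ge0$ put $\lambda_r=2^{-j}/\sigma_j(2^r)\le c$. Let $K_r$ be the largest interval, not necessarily closed, which contains $[0,1]$ and on which $f\ge\lambda_r$ everywhere. The $K_r$ increase with $r$. Let $r_j\ge1$ be the first $r$ such that $|K_r|<2^r$.

To see that it exists, let $(k,p)$ be in the list and $h=2^r\ge2^{j/p}$. By (\ref{sigma}), $\lambda_r\ge2^{-j}/(Ch)$. By the moment assumption, each of the intervals $\pm[h/4,h/3]$ contains a point where $f\le Ch^{-p-1}$. If $h^p2^{-j}$ exceeds a suitable constant, these two points are outside $K_r$, so $|K_r|<h$. This also proves $2^{r_j}\le C2^{j/p}$.

Let $H_j$ be the closure of $K_{r_j}$. Then $2^{r_j-1}\le|H_j|<2^{r_j}$. By maximality of $K_{r_j}$ there are intervals $I=[a,b]\supset H_j$, with ends arbitrarily close to those of $H_j$, such that $|I|<2^{r_j}$ and $f(a),f(b)<\lambda_{r_j}$. If $I$ is $j$-bad, $v(I)\le2^{-j}$ by (\ref{bad}). If not, $v(I)\le2\lambda_{r_j}\sigma_j(2^{r_j})=2^{1-j}$. Since $\mu(I)\ge c$, we obtain in the limit
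$$\mu(\RR\setminus H_j)\le2^{1-j}/c .$$
Choose compact intervals $[0,1]=I_0\subset I_1\subset\dots\subset I_{r_j}=H_j$ with $|I_i|=2^i$ and $I_i\subset\overline{K_i}$ for $i<r_j$.

\smallskip
\noindent{\it Step 2: the sets $E_j$.} Let $B_j$ be the union of the interiors of the $j$-bad intervals $I$ with $\mu(I)\le1-c/2$. Each of them has $\mu(I)\le2v(I)/c$. A compact subset of $B_j$ is covered by finitely many of them, and a minimal cover splits into two families of disjoint intervals. By (\ref{bad}), $\mu(B_j)\le2^{2-j}/c$.

Let $E_j$ be the set of $y$ for which $j$ is the first index with $y\in H_j\setminus B_j$. These sets carry $\mu$ and satisfy a). For $i\le r_j$ we have $f\ge2^{-j}/\sigma_j(2^i)$ inside $I_i$, which gives c) for these $i$.

We claim that if $h\le2^{r_j-2}$ is an integer power of $2$, then
\begin{equation}\label{key}
\mu(E_j\cap I)\le C\sigma_j(h)\,\phi(I)\qquad\mbox{whenever }|I|\le h .
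\end{equation}
We may assume $\phi(I)<\infty$, so the ends of $I$ are not atoms. Suppose first $\mu(I)\le1-c/2$. If $I$ is $j$-bad, its interior misses $E_j$. If not, $\mu(I)\le2\sigma_j(h)\phi(I)/c$.

Suppose now $\mu(I)>1-c/2$. Then $I$ covers more than half of $[0,1]$, so $2h=2^r$ with $1\le r<r_j$. The interval $K_r$ meets $I$ and is longer than $I$, hence contains an end of $I$. Therefore $\phi(I)\ge\lambda_r\ge2^{-j}/(2\sigma_j(h))$, and (\ref{key}) follows from a).

\smallskip
\noindent{\it Step 3: the shrinking intervals.} Let $i>r_j$, $h=h_{j,i}\le2^{r_j-4}$ and $y\in E_j$. Among $[y-2h,y]$ and $[y,y+2h]$, let $S_i(y)$ be the one on which the infimum of $f$ is larger, and the second in case of equality. This choice is measurable, because the infimum of $f$ over a sliding open interval is upper semicontinuous. Let $I_i(y)$ be the leftmost dyadic interval of length $h$ contained in $S_i(y)$. Then b) holds.

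To prove c), let $f(x)<\infty$, so that $x$ is not an atom. If $y\in E_j$, $y<x$ and $x\in S_i(y)$, then
$$\inf_{[y-2h,y]}f\le\inf_{[y,y+2h]}f\le f(x).$$
Apply (\ref{key}), with $4h$ in place of $h$, to $[a,x]$, where $a\in[y-2h,y]$ runs through a minimising sequence for $f$. We get $\mu(E_j\cap[y,x])\le C\sigma_j(h)f(x)$. The sets $E_j\cap[y,x]$ are nested, so the same bound holds for their union, which contains all these points $y$. The points $y>x$ are treated symmetrically. \hfill$\square$

\section{Smooth random choices}

A random chain of intervals results from infinitely many discrete choices, which are discontinuous functions of $Z$. We remove the discontinuities by going back along the chain whenever a choice is about to change.

By a \emph{random chain} we mean a random integer $N\ge j_0$ and random compact intervals $J_0=[0,1],J_1,J_2,\dots$ such that, for some constant $C$ and some integer $d\ge1$:
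\begin{itemize}
\item $\PP(N=j)\le C2^{-j}$;
\item given $N,J_0,\dots,J_{i-1}$, the interval $J_i$ takes at most $2^d$ values;
\item the ends of $J_i$ differ from those of $J_{i-1}$ by at most $Ch_{N,i}$.
\end{itemize}
We define $J_t$ for real $t\ge0$ by linear interpolation of the ends, and $J_\infty$ as the limit. We write $\UU(J)$ for the uniform law on $J$, a Dirac mass if $J$ is a point. For a parameter $\eta\in(0,1/4]$ and $i\ge1$ put
$$\tau_{j,i}=\frac{\eta}{(ij)^2}\,\frac{h_{j,i}}{\sigma_j(h_{j,i})}.$$

\noindent{\bf Proposition 4.1} {\it There are random variables $T_j\in[0,\infty]$ satisfying
$$\PP(i-1\le T_j<i)\le\tau_{j,i},\qquad\pi_j:=\PP(T_j=\infty)\ge1/2,$$
with the following property. For every random chain, taken independent of $(T_j)$, the mixture $\EE[\UU(J_{T_N})]$ is the law of a Wiener functional $X$ which belongs to $\DD^{k,q}$ for all admissible $(k,p)$ and all $q\in(1,p)$. If a.s. $|J_t|>0$ for all $t\in[0,\infty]$, then $\Gamma[X]>0$ a.s.}

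\medskip
\noindent{\it Proof. Step 1: coding.} Code $N=j$ by $j-1$ zeros followed by a one, and then each successive $J_i$ by $d$ binary digits. The event $\{N=j\}$, and $J_0,\dots,J_i$ on this event, are read from the first $m_{j,i}=j+di$ digits.

We generate the digits on the Wiener space by $e_n=\one_{\{Z_n>z_n\}}$, $n\ge1$. Here $z_n\in[-\infty,\infty]$ is the function of $e_1,\dots,e_{n-1}$ for which $\Phi(z_n)$ is the required conditional probability of the digit $0$. Put
$$U_n=1-\frac{\Phi(Z_n)}{\Phi(z_n)}\ \mbox{ if }e_n=0,\qquad U_n=1-\frac{\Phi(-Z_n)}{\Phi(-z_n)}\ \mbox{ if }e_n=1 .$$
Given $Z_1,\dots,Z_{n-1}$ and $e_n$, the variable $U_n$ is uniform on $[0,1]$. Given $Z_1,\dots,Z_{n-1}$, the law of $e_n$ depends only on the previous digits. So the $U_n$ are i.i.d. uniform and independent of the chain.

Note that $U_n\to0$ as $Z_n\to z_n$. Moreover $|\Phi^{(r)}(z)|\le C_r(1+|z|)^r\Phi(z)$ for all $z$. Hence, whatever the threshold,
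\begin{equation}\label{U}
|\partial_n^rU_n|\le C_r(1+|Z_n|)^r\qquad(Z_n\ne z_n).
\end{equation}

\smallskip
\noindent{\it Step 2: the times $T_j$.} Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,1/2]$, and equal to $1$ exactly on $[1,\infty)$. Put $\rho_{j,0}=1$ and, for $i\ge1$,
$$\delta_{j,i}=\frac{\tau_{j,i}}{m_{j,i}},\qquad\alpha_{j,i,n}=\sum_{1\le l<i,\ m_{j,l}\ge n}\delta_{j,l},\qquad\rho_{j,i}=\prod_{n=1}^{m_{j,i}}\chi\Big(\frac{U_n-\alpha_{j,i,n}}{\delta_{j,i}}\Big).$$
By construction, $\rho_{j,i-1}=1$ if and only if $U_n\ge\alpha_{j,i,n}$ for all $n\le m_{j,i}$. Thus $\rho_{j,i}>0$ implies $\rho_{j,i-1}=1$.

Let $T_j=\sum_{i\ge1}\rho_{j,i}$, a fixed function of $(U_n)$. The event $\{i-1\le T_j<i\}$ equals $\{\rho_{j,i}<\rho_{j,i-1}=1\}$. On it, $0\le U_n-\alpha_{j,i,n}<\delta_{j,i}$ for some $n\le m_{j,i}$. Its probability is therefore at most $\tau_{j,i}$, and $\sum_i\tau_{j,i}\le1/2$.

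\smallskip
\noindent{\it Step 3: the functional.} Put $x_t=\min J_t+|J_t|\,\Phi(Z_0)$ and
\begin{equation}\label{X}
X=x_{T_N}=x_0+\sum_{j}\sum_{i\ge1}\xi_{j,i},\qquad\xi_{j,i}=\one_{\{N=j\}}\,\rho_{j,i}\,(x_i-x_{i-1}).
\end{equation}
Since $Z_0$ has not been used before, $X$ has the required law.

Fix $j,i$ and drop these indices from $\xi,\rho,m,\delta,\tau,h$. Then $\xi$ is a $\mathcal C^\infty$ function of $Z_0,\dots,Z_m$. Indeed, near a point where $Z_n\ne z_n$ for all $1\le n\le m$, the first $m$ digits are constant. At any other point let $n$ be the first index with $Z_n=z_n$. Nearby, $z_n$ is constant and $U_n<\delta/2$, so $\xi$ vanishes.

Let $M=1+\max_{1\le n\le m}|Z_n|$. By (\ref{U}), the partial derivatives of $\rho$ of orders $1$ to $k$ are bounded by $C(M/\delta)^k$. There are at most $Cm^k$ of them, and they vanish outside $\{0<\rho<1\}$. Hence
$$\sum_{r=0}^k|D^r\xi|\le Ch\,\one_{\{N=j\}}\Big(1+(mM/\delta)^k\,\one_{\{0<\rho<1\}}\Big).$$
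Let $(k,p)$ be in the list and $1<q<q'<p$. By independence, $\PP(N=j,\ 0<\rho<1)\le C2^{-j}\tau$. Also $\|M\|_s\le C_sm$ for all $s<\infty$, and $m\le Cij$. H\"older's inequality gives
$$\|\xi\|_{k,q}\le C\,m^{3k}\,2^{-j/q'}h\,\tau^{-(k-1/q')}\le C\,(ij)^{5k}\,2^{-j/q'}\,h\,\big(\sigma_j(h)/h\big)^{k-1/q'}.$$
Put $L=2^{j/p}$. By proposition 3.2 a), $h\le CL\,2^{-|i-r_j|}$ and $r_j\le Cj$. Then (\ref{sigma}) gives $\sigma_j(h)/h\le C(L/h)^{1/\kappa}$. With $\beta=1-(k-1/q')/\kappa>0$ we obtain
$$\|\xi_{j,i}\|_{k,q}\le C\,(ij)^{5k}\;2^{-j(1/q'-1/p)}\;2^{-\beta|i-r_j|}.$$
This is summable in $(j,i)$, so the series (\ref{X}) converges in $\DD^{k,q}$. By the choice of the list, this covers all admissible pairs. Finally, termwise differentiation gives $\partial_0X=|J_{T_N}|\,\Phi'(Z_0)$, which proves the last assertion. \hfill$\square$

\section{Realising a given law}

The chains which are stopped at a finite time perturb the law. By proposition 3.2 c) the perturbation is dominated by a small multiple of $\mu$, and this allows us to compensate it exactly.

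\medskip
\noindent{\bf Theorem 5.1} {\it Let $\mu$ be a probability on $\RR$ with at least one admissible pair.

a) There is a Wiener functional $X$ with law $\mu$ which belongs to $\DD^{k,q}$ for all admissible $(k,p)$ and all $q\in(1,p)$.

b) It can be chosen with $\Gamma[X]>0$ a.s. if and only if $\mu$ has an l.s.c. density.}

\medskip
\noindent{\it Proof.} The necessity in b) is (\ref{lsc}), and Dirac masses are trivial. We prove a) and the sufficiency in b) together, with the notation of sections 3 and 4.

\smallskip
\noindent{\it Step 1: targets.} We define a cone $\mathcal M$ of finite positive measures on $\RR$, and for each $\nu\in\mathcal M$ a measure $\hat\nu$ on pairs $(y,Q)$ with $y\in Q$.

For a), $\mathcal M$ consists of all finite positive measures, and $\hat\nu$ is the image of $\nu$ by $y\mapsto(y,\{y\})$.

For b), $\mathcal M$ consists of the finite measures $\nu=\sum_Q c_Q\one_Q\,dx$, where $c_Q\ge0$ and $Q$ runs over the dyadic intervals of length at most $1/8$. We choose one such representation and put $\hat\nu=\sum_Qc_Q\one_Q(y)dy\otimes\delta_Q$. This cone contains $u\,dx$ whenever $u$ is integrable, nonnegative a.e., and l.s.c. at almost every point. Indeed the step functions $\sum_{|Q|=2^{-n}}(\mathop{\rm ess\,inf}_Qu)\one_Q$, $n\ge3$, then increase a.e. to $u$.

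In both cases $\mathcal M$ is stable under countable sums of finite total mass, the first marginal of $\hat\nu$ is $\nu$, and
\begin{equation}\label{hat}
\int\UU(Q)\,\hat\nu(dy,dQ)=\nu .
\end{equation}

To a pair $(y,Q)$ with $y\in E_j$ we attach $N=j$ and
$$J_i=Q\ \mbox{ if $i>r_j$ and $h_{j,i}\le|Q|$},\qquad J_i=I_i(y)\ \mbox{ otherwise.}$$
Then $J_\infty=Q$. In case a) no substitution occurs. In case b) the first one occurs when $h_{j,i}=|Q|$, because $h_{j,r_j+1}\ge1/8$.

The intervals $S_{i-1}(y)$ and $S_i(y)$ meet, and $h_{j,i}/2\le h_{j,i-1}\le16h_{j,i}$. So the ends of $J_i$ are within $Ch_{j,i}$ of those of $J_{i-1}$. For $i\le r_j$, $J_i$ is determined by $j$. For $i>r_j$, it is either $J_{i-1}$ or a dyadic interval of length $h_{j,i}$. The number of its possible values given the past is therefore bounded.

For $i-1\le t\le i$ we have
\begin{equation}\label{unif}
\UU(J_t)\le C\Big(h_{j,i}^{-1}\,\one_{S_{i-1}(y)\cup S_i(y)}\,dx+\UU(Q)\Big).
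\end{equation}
Indeed $J_t$ lies in the convex hull of $J_{i-1}\cup J_i$ and has length at least $h_{j,i}/4$. Before the first substitution this hull is inside $S_{i-1}(y)\cup S_i(y)$. At the first substitution it is inside $S_{i-1}(y)\cup Q$, and $|Q|=h_{j,i}$. Afterwards $J_t=Q$.

\smallskip
\noindent{\it Step 2: the perturbation.} Let $\nu\in\mathcal M$ with $\nu\le\alpha\mu$ for some $\alpha>0$. Put
$$R_{j,i}\hat\nu=\frac1{\pi_j}\int_{\{y\in E_j\}}\EE\big[\one_{\{i-1\le T_j<i\}}\,\UU(J_{T_j})\big]\,\hat\nu(dy,dQ),$$
where the expectation bears on $T_j$ only. By (\ref{unif}), (\ref{hat}), proposition 3.2 c) and $f\,dx\le\mu$,
$$R_{j,i}\hat\nu\le C\,\tau_{j,i}\Big(\frac{\sigma_j(h_{j,i})}{h_{j,i}}+1\Big)\alpha\mu\le\frac{C_0\,\eta}{(ij)^2}\,\alpha\mu ,$$
with $C_0$ independent of $\eta$, $\alpha$ and $\hat\nu$. Let $\theta_{j,i}=\theta/(ij)^2$, where $\theta$ is such that $\sum_{j,i}\theta_{j,i}=1/2$, and fix $\eta\le\theta/C_0$. Then
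\begin{equation}\label{cone}
\alpha\theta_{j,i}\,\mu-R_{j,i}\hat\nu\in\mathcal M .
\end{equation}

In case a) this has just been proved. In case b), for fixed $j$ and $i$, the pair $(J_{i-1},J_i)$ takes finitely many values. For each of them the function
$$x\mapsto\EE\big[\one_{\{i-1\le T_j<i\}}\one_{J_{T_j}}(x)/|J_{T_j}|\big]$$
is bounded, and continuous except at the atoms of the laws of the two ends of $J_{T_j}$. So $R_{j,i}\hat\nu$ has a bounded density which is continuous off a countable set. Since $\mu$ has an l.s.c. density, the positive measure in (\ref{cone}) has a density which is l.s.c. at almost every point. This proves (\ref{cone}).

\smallskip
\noindent{\it Step 3: compensation.} Write $R=\sum_{j,i}R_{j,i}$. Define $\nu_1=\mu/2$ and
$$\nu_{l+1}=2^{-l-1}\mu-R\hat\nu_l=\sum_{j,i}\big(2^{-l}\theta_{j,i}\,\mu-R_{j,i}\hat\nu_l\big).$$
By induction and (\ref{cone}), $\nu_l\in\mathcal M$ and $\nu_l\le2^{-l}\mu$. On the pairs $(y,Q)$ consider the measure $\Lambda=\pi_N^{-1}\sum_l\hat\nu_l$. Separating $T_N=\infty$ from $T_N<\infty$ and using (\ref{hat}), we find
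$$\int\EE[\UU(J_{T_N})]\,d\Lambda=\sum_{l\ge1}(\nu_l+R\hat\nu_l)=\nu_1+\sum_{l\ge1}2^{-l-1}\mu=\mu .$$
In particular $\Lambda$ is a probability. Moreover $\Lambda(N=j)\le2\mu(E_j)\le C2^{-j}$. Under $\Lambda$ we thus have a random chain, and proposition 4.1 provides $X$. In case b) all the $J_t$, including $J_\infty=Q$, have positive length, so $\Gamma[X]>0$ a.s. \hfill$\square$

\medskip
Together with theorem 2.2 this gives, for every law $\mu$ and every $k\ge2$,
$$\sup\{p:\ \mu\mbox{ is the law of an element of }\DD^{k,p}\}=\sup\{p:\ (k,p)\mbox{ is admissible}\},$$
and a single functional has these critical exponents for all $k$ at once. At infinite order the description is complete.

\medskip
\noindent{\bf Theorem 5.2} {\it a) A probability $\mu$ on $\RR$ is the law of an element of $\DD^\infty$ if and only if it satisfies (\ref{main}) for every $\varepsilon\in(0,1)$.

b) It is the law of some $X\in\DD^\infty$ with $\Gamma[X]>0$ a.s. if and only if, in addition, it has an l.s.c. density.}

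\medskip
\noindent{\it Proof.} Let $X\in\DD^\infty$. In (\ref{loc}) use $h\le(1\wedge|I|)(1+\osc g)$. By (\ref{rot}), $\|g\|_{W^{k,p}}$ has moments of all orders, so
$$v(I)^{1+1/(\kappa p)}\le C\,(1\wedge|I|)^{1-1/\kappa}\,\phi(I).$$
Taking $\kappa\ge1/\varepsilon$ gives (\ref{main}).

Conversely assume (\ref{main}). By theorem 5.1 it suffices to show that all pairs are admissible. Let $G(t)=\mu([t,\infty))$. Letting $b\to\infty$ along points where $f(b)\to0$, we get $G(a)^{1+\varepsilon}\le Cf(a)$ for $a$ large. Integration over $[t/2,t]$ gives $t\,G(t)^{1+\varepsilon}\le C\,G(t/2)$. So a bound $G(t)=O(t^{-s})$, $s\ge0$, improves to $O(t^{-(s+1)/(1+\varepsilon)})$ for every $\varepsilon$. The left tail is similar. Hence $\mu$ has moments of all orders.

Now fix $(k,p)$ and take $\varepsilon=1/(2\kappa p)$. The term of (\ref{V}) attached to $I$ is at most
$$C\,v(I)^{1/2}(1\wedge|I|)^{p-1/2}\le C\,\big(\mu(I)\,(1\wedge|I|)\big)^{1/2}.$$
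With $w=1+{\rm dist}(0,I)$, we have
$$\mu(I)\,w^2\le\int_I(1+|x|)^2d\mu,\qquad(1\wedge|I|)\,w^{-2}\le4\int_I(1+|x|)^{-2}dx .$$
Summing over disjoint intervals by the Cauchy-Schwarz inequality gives $V_{k,p}(\mu)<\infty$. \hfill$\square$

\medskip
The restriction $q<p$ in theorem 5.1 cannot be removed. For the law of example 2 with $\gamma=1/\kappa$, the pair $(k,p)$ is admissible, but theorem 2.2 b) excludes $\DD^{k,p}$. Which laws are realised exactly at their critical exponent, for instance in $\mathcal DA$ when that exponent is $2$, is not settled here.

We end with the relation to earlier work. At order $k=1$, Ehrhard's inequality [7] reduces the question to one variable, since the monotone rearrangement does not increase the norm of $\DD^{1,p}$. Rearrangement does not preserve second derivatives (cf [5] in the Euclidean case), and for the laws of example 1 the monotone functional is not in $\DD^{2,p}$. For $k\ge2$, the results known to us go from the functional to its law. They concern its tails [6], its support and the positivity of its density ([8], [12]), lower semicontinuity ([2], [3]), or smoothness of the density under a quantitative non-degeneracy of $\Gamma[X]$ ([1], [10], [15]). We have found neither the conditions (\ref{main}), (\ref{V}) nor a converse in the literature.

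Two of the tools are borrowed. The rotation used in section 2 is that of Maurey and Pisier [13]. Building a smooth function from nested plateaus, as in section 4, goes back to the counterexamples to Sard's theorem of Whitney [14], Kupka [11] and Kaufman [9]. Those constructions prescribe a set of critical values, whereas here the whole law is prescribed.

\begin{thebibliography}{99}
\bibitem{1} V. Bally, L. Caramellino, Riesz transform and integration by parts formulas for random variables, Stochastic Process. Appl. 121 (2011); arXiv:0911.2631.
\bibitem{2} N. Bouleau, Improving Monte Carlo simulations by Dirichlet forms, C. R. Acad. Sci. Paris, Ser. I (2005); arXiv:1301.6329.
\bibitem{3} N. Bouleau, Dirichlet forms in simulation, arXiv:math/0610486.
\bibitem{4} N. Bouleau, F. Hirsch, {\it Dirichlet Forms and Analysis on Wiener Space}, De Gruyter, 1991.
\bibitem{5} A. Cianchi, Second-order derivatives and rearrangements, Duke Math. J. 105 (2000).
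\bibitem{6} A. Cianchi, L. Pick, L. Slav\'\i kov\'a, Higher-order Sobolev embeddings and isoperimetric inequalities, arXiv:1311.0153.
\bibitem{7} A. Ehrhard, In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes, Ann. Sci. \'Ecole Norm. Sup. 17 (1984).
\bibitem{8} F. Hirsch, S. Song, Criteria of positivity for the density of the law of a Wiener functional, Bull. Sci. Math. 121 (1997).
\bibitem{9} R. Kaufman, A singular map of a cube onto a square, J. Differential Geom. 14 (1979).
\bibitem{10} E. Kosov, On fractional regularity of distributions of functions in Gaussian random variables, arXiv:1812.02416.
\bibitem{11} I. Kupka, Counterexample to the Morse-Sard theorem in the case of infinite-dimensional manifolds, Proc. Amer. Math. Soc. 16 (1965).
\bibitem{12} D. Nualart, {\it The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{13} G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. 1206, Springer, 1986.
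\bibitem{14} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935).
\bibitem{15} H. Zhang, Boundedness of the density of Wiener functionals with low regularity, arXiv:2610.33578.
\end{thebibliography}

\end{document}
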